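# Lexicographic Shortest Augmenting Paths Are Complete for Quadratic Time and Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin and Ahuja observed that, once an order of the arcs is fixed, the algorithms of Edmonds–Karp and Dinic and their own two distance-directed algorithms choose the same augmenting paths. We ask what this common sequence of augmentations can compute. We show that a network with $\tilde O(S+T)$ arcs, polynomially bounded capacities and a suitable arc order executes $ST$ steps of any deterministic random access machine with $S$ words of memory. Consequently, deciding whether these algorithms leave flow on a given arc is complete, under $\tilde O(N)$-time reductions, for the problems solvable simultaneously in $\tilde O(N^2)$ time and $\tilde O(N)$ space.

Two lower bounds follow. Unconditionally, no deterministic algorithm decides this question for networks with $m$ arcs in $O(m^{2-\varepsilon})$ time and $O(m^{1-\varepsilon})$ working memory, for any $\varepsilon>0$. Further, although some maximum flow can be found in $m^{1+o(1)}$ time, a deterministic algorithm that found this particular flow so quickly would decide every linear-space language in $O(2^{\varepsilon N})$ time for every $\varepsilon>0$.

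## 1. Introduction

This paper determines the computational power of the shortest augmenting path method with lexicographic tie-breaking. The method is due to Dinic (1970) and Edmonds and Karp (1972), and Sleator and Tarjan (1983) implemented it in $O(nm\log n)$ time on networks with $n$ nodes and $m$ arcs. Orlin and Ahuja (1987) gave two implementations, DD1 and DD2, that use distance labels. They also proved that, for a fixed order of the arcs, the Edmonds–Karp algorithm, Dinic's algorithm, DD1 and a suitably initialized DD2 all augment along the **least lexicographic** shortest path. The four algorithms thus implement a single process. We call this process the **lexicographic algorithm** and its output the **lexicographic flow**.

Much faster maximum flow algorithms are now available. For polynomially bounded capacities, Chen et al. (2022) obtained a running time of $m^{1+o(1)}$, van den Brand et al. (2023) made this bound deterministic, and Wice (2026) has announced near-linear expected time. The lexicographic algorithm needs about $m^2$ steps on some sparse networks (Zadeh 1972, Galil 1981). It is natural to ask whether this additional work accomplishes anything.

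We show that the work can be put to any use whatever, with a loss of only logarithmic factors. Our results concern deterministic machines and networks with polynomially bounded capacities, and the arc order is part of the input.

- A network with $\tilde O(S+T)$ arcs can execute $ST$ steps of a random access machine with $S$ words of memory (Theorem 1).
- Deciding whether a given arc carries lexicographic flow is complete for simultaneous $\tilde O(N^2)$ time and $\tilde O(N)$ space. If the algorithm is stopped at path length $m^\alpha$, for a rational $0<\alpha\le1$, the problem is complete for $\tilde O(N^{1+\alpha})$ time and $\tilde O(N)$ space (Theorem 2).
- The problem cannot be solved in $O(m^{2-\varepsilon})$ time with $O(m^{1-\varepsilon})$ working memory. This needs no hypothesis (Theorem 3).
- An $O(m^{1+\eta})$ algorithm for the whole lexicographic flow, with $0<\eta<1$, would simulate $2^\nu$ steps of any computation with $\nu^{O(1)}$ memory in $O(2^{(\eta+\varepsilon)\nu})$ time (Theorem 4).

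Completeness does not depend on the difficulty of any one problem. This matters because several standard hypotheses of fine-grained complexity were refuted in 2026 (see Alman and Vassilevska Williams 2026, and the account in Bringmann and Gorbachev 2026).

The closest earlier results concern P-completeness. Goldschlager, Shaw and Staples (1982) proved it for maximum flow with exponentially large capacities. Anderson and Mayr (1987) and Cheriyan and Maheshwari (1989) proved it for the lexicographically first blocking flow. In those reductions the network is at least as large as the circuit it evaluates, so they give no superlinear bound on sequential time. Disser and Skutella (2019) and Fearnley and Savani (2015) asked what an optimization algorithm computes along the way, for exponential-time methods such as the simplex method. There a polynomial loss in the reduction is harmless, whereas here it would destroy the result.

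Two difficulties must be overcome. First, the same arcs have to be used again in each of $T$ rounds. For this we adapt Zadeh's idea of reaching a fixed subnetwork through longer and longer paths. Second, one blocking flow has to perform $S$ dependent memory accesses with $\tilde O(S)$ arcs. Evaluating circuits is not enough, since acyclic circuits of this size are not known to do so. Our main device is a selector that reads an address from the *order* in which batches of flow arrive.

Three other ideas are borrowed. The replacement of ordinary memory by a tree of read-once records appears in Heath (2023), whose work, like that of Heath, Kolesnikov and Ostrovsky (2023), obtains random access from circuits with cycles. The combination of an efficient simulation with diagonalization is classical (for example, Adachi, Iwata and Kasai 1984). The iteration in Theorem 4 follows the speed-up argument of Salamon and Wehar (2022).

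Section 2 fixes notation. Section 3 shows how to make the algorithm obey a sequence of commands. Sections 4 and 5 implement Boolean operations and random access within one layered network, and Section 6 assembles the simulation. Sections 7 and 8 derive completeness and the lower bounds.

## 2. Notation

A network has a source $s$, a sink $t$ and integer capacities. As in Orlin and Ahuja (1987), the reversal of every arc is also an arc, possibly of capacity zero, and the arcs have distinct **arc-order values**. Among the shortest residual paths between two nodes, the least lexicographic path is the one whose sequence of arc-order values is lexicographically smallest.

Only the relative order of arcs with a common tail matters. We therefore specify an order by giving each node a **list** of its successors. Our constructions mention only arcs of positive capacity. Their reversals go at the ends of the lists, and flow sent on a reversal cancels flow on the original arc.

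The lexicographic algorithm starts with the zero flow and augments along the least lexicographic path from $s$ to $t$ for as long as one exists. An augmentation creates no new path of the current shortest length or less, so the least path remains least until it is saturated. We may therefore assume that flow is sent one unit at a time. We call a unit a **token**.

A network is presented as an array of $m$ entries, each giving the tail, head, capacity and order value of an arc. All these numbers are at most $m^c$, where $c$ is a sufficiently large absolute constant.

A **machine** is a deterministic word RAM with the usual instructions and a constant number of registers. A machine with $S$ words uses the addresses $0,\dots,S-1$ and has words of $\Theta(\log S)$ bits. We take $S\ge2$ to be a power of two. A **configuration** consists of the registers, including the program counter, and the memory.

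Each step accesses one word, whose address is determined by the registers. This address, the new registers and the new value of the word are computed by Boolean circuits that can be constructed in $(\log S)^{O(1)}$ time. A halted machine repeats its configuration. The notation $\tilde O$ hides polylogarithmic factors, which may depend on the machine.

## 3. Issuing Commands to the Algorithm

We first show that the lexicographic algorithm can be made to move prescribed amounts of flow between prescribed nodes of a subnetwork, in a prescribed order.

Let $H$ be a network that contains neither $s$ nor $t$. A **command** $(x,y,Q)$ sends $Q$ tokens from $x$ to $y$, each along the least lexicographic path in the current residual network of $H$. A sequence of commands has **depth** $D$ if, when it is executed starting from zero flow, every token finds a path of at most $D$ arcs.

Let $(x_k,y_k,Q)$, $k=1,\dots,p$, be such a sequence, and put $E=D+1$. Form a network $G$ by adding to $H$ two chains of capacity $pQ$,

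$$s=s_0\to s_1\to\dots\to s_{pE},\qquad t_{pE}\to\dots\to t_1\to t_0=t.$$

For each $k$, add an **entry arc** $(s_{kE},x_k)$ and an **exit arc** $(y_k,t_{kE})$, both of capacity $Q$. The arcs of $H$ keep their relative order.

**Lemma 1.** *On $G$, the lexicographic algorithm executes the commands in order and then stops. Every augmenting path has length $O(pD)$.*

**Proof.** Assume inductively that commands $1,\dots,k-1$ are complete and that fewer than $Q$ tokens of command $k$ have been sent. The entry and exit arcs of index less than $k$ are then saturated, those of index $k$ are unsaturated, and the others are empty. By hypothesis, there is an augmenting path of length at most $2kE+2+D$ that uses the two arcs of index $k$.

Let $P$ be a shortest augmenting path. It first leaves the source chain by an entry arc of index at least $k$, and it last enters the sink chain by an exit arc of index at least $k$. If either index exceeded $k$, then $P$ would have at least $2kE+2+E$ arcs, which is too many. Hence $P$ begins with $s_0,\dots,s_{kE},x_k$ and ends with $y_k,t_{kE},\dots,t_0$.

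Since $P$ is simple, its middle part avoids these chain nodes. Every residual arc from $H$ to the source chain ends at one of them. Every residual arc from the sink chain to $H$ starts at one of them. The middle part therefore stays in $H$.

The shortest augmenting paths are thus the shortest residual $x_k$–$y_k$ paths of $H$, extended by a common prefix and suffix. The least of them carries the next token of command $k$. After command $p$ all entry arcs are saturated, and no augmenting path remains. □

## 4. Boolean Operations in a Layered Network

We next introduce a class of networks in which tokens obey a simple local rule, and we use this rule to compute.

A **token network** is an acyclic network with one or more sources and a terminal node $\tau$. Every node other than $\tau$ is of one of two kinds.

- A **cell** has exactly one outgoing arc, which does not lead to another cell. The capacity of this arc is the **size** of the cell. The cell is **full** if the arc is saturated and **empty** if the arc carries no flow.
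- Every other node, including each source, is **ordinary**. Its list ends with an arc of unlimited capacity to $\tau$, called its **drain**. We omit drains when writing lists.

Arcs have unlimited capacity unless we say otherwise. "Unlimited" means equal to the total number of tokens in all commands, so such an arc never obstructs a token.

Each node has a **level**. Sources have level 0, the node $\tau$ has level $D$, and every arc leads to a higher level. We subdivide arcs so that each piece rises by exactly one level. The pieces inherit the capacity of the arc, and the first piece inherits its place in the list. We continue to speak of the original arcs.

For a source $\sigma$ and a fixed number $Q$, let **run**$(\sigma)$ be the command $(\sigma,\tau,Q)$ and let **undo**$(\sigma)$ be the command $(\tau,\sigma,Q)$.

**Lemma 2.** *Let a token network carry an integral flow from its sources to $\tau$.*

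*(a) Every token of run$(\sigma)$ uses a path of length $D$. It leaves each node by the first arc that is unsaturated and does not lead to a full cell.*

*(b) If the outflow of $\sigma$ is $Q$, then every token of undo$(\sigma)$ uses a path of length $D$ and removes one unit from a directed $\sigma$–$\tau$ path. Afterwards the outflow of $\sigma$ is zero.*

**Proof.** A forward residual arc rises by one level, and a reverse arc falls by one level. Hence a $\sigma$–$\tau$ path has length at least $D$, with equality exactly when all its arcs are forward. Every ordinary node, and every cell that is not full, has a forward residual path to $\tau$. A full cell has none. This proves (a).

Similarly, a $\tau$–$\sigma$ path has length at least $D$, with equality exactly when it reverses a path carrying positive flow. By conservation, such a path exists while $\sigma$ has positive outflow. This proves (b). □

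We program a source by a sequence of instructions. The **instruction**

$$\langle q;\ c_1,\dots,c_r;\ p\rangle,\qquad 0\le r\le2,$$

is an ordinary node with list $(c_1,\dots,c_r,p)$, joined to the source by an arc of capacity $q$. The source lists its instructions in order. We take $Q$ at least as large as the sum of their amounts $q$, so run$(\sigma)$ gives each instruction its $q$ tokens in turn.

The **tested** nodes $c_i$ will always be cells of size $q$ that are either full or empty when the instruction begins. If all of them are full, the $q$ tokens are offered to $p$, and any that $p$ cannot accept are drained. Otherwise the first empty $c_i$ takes all $q$ tokens, and $p$ receives none. In particular, an instruction that tests a single cell leaves that cell full.

Testing a cell may destroy its value, so we need a device that can be tested twice. A **flag** of size $q$ consists of an **upper** cell and a **lower** cell, both of size $q$, and an ordinary node between them. The upper cell leads to the ordinary node, whose list consists of the lower cell. The lower cell leads to $\tau$.

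Tokens offered to a flag go to its upper cell. All offers will precede the tests, and they will total either zero or at least $q$. In the latter case both cells are full, and the flag is **set**. The first test of a flag is directed to its lower cell and the second to its upper cell. The first test cannot affect the upper cell, so both tests see the correct value.

We represent a Boolean variable $z$ by two flags $z^0,z^1$ of size 1, where $z^b$ is set exactly when $z=b$. Each variable is assigned once and used at most twice. The operations are as follows.

**constant** $(z:=b)$. Use $\langle1;\ ;\ z^b\rangle$.

**copy** $(z:=y)$. Use $\langle1;\ y^b;\ z^b\rangle$ for $b=0,1$.

**not** $(z:=\neg y)$. Use $\langle1;\ y^b;\ z^{1-b}\rangle$ for $b=0,1$.

**and** $(z:=x\wedge y$, with $x,y$ distinct variables$)$. Use $\langle1;\ x^1,y^1;\ z^1\rangle$, $\langle1;\ x^0;\ z^0\rangle$ and $\langle1;\ y^0;\ z^0\rangle$.

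Each use of a variable tests each of its flags once. We also need an operation by which a flag $f$ of size 1 controls a large batch of tokens.

**amplify** $(f,2^r,p)$. Create flags $f_0,\dots,f_r$, where $f_i$ has size $2^i$. Use $\langle1;\ f;\ f_0\rangle$. For $i=0,\dots,r-1$, use $\langle2^i;\ f_i;\ f_{i+1}\rangle$ twice. Finish with $\langle2^r;\ f_r;\ p\rangle$.

By induction, $f_i$ is set exactly when $f$ is. The operation therefore tests $f$ once, offers $2^r$ tokens to $p$ if $f$ is set, and offers none otherwise.

## 5. Random Access in a Layered Network

This section constructs the **selector**, a subnetwork that steers tokens to one of $2^h$ addresses chosen during the run. Each address may be chosen at most once.

Informally, the selector is a binary tree. To give a tree node an address digit, we send it two equal batches through two different entrances. The first batch is absorbed by a cell that the entrances share. The second finds this cell full and goes on to fill the cells that guard one child. Every later batch is split in half, with one half directed toward each child. Only the half whose guarding cell is full gets through. Every entrance receives the same amount whatever the address, which keeps successive accesses aligned.

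Formally, the tree nodes of depth $i$ are the binary strings of length $i$, for $0\le i\le h$. Put

$$q(i,j)=2^{2h-i-j}\qquad(0\le i\le j\le h).$$

Then $q(h,h)=1$, and

$$q(i,j)=2q(i+1,j)\ \text{ for } j>i,\qquad \sum_{j>i}2q(i+1,j)<q(i,i). \tag{1}$$

A tree node $v$ of depth $i$ has ordinary nodes $P(v,j,b)$, called **ports**, for $i\le j\le h$ and $b\in\{0,1\}$. If $i<h$, it also has $2^{h-i}$ numbered **slots**. Each slot contains its own copy of the following nodes, for all $j$ with $i<j\le h$ and all $b,e\in\{0,1\}$:

- a cell $C$ of size $q(i,i)$ and cells $F(j,b,e)$ of size $q(i+1,j)$, all leading to $\tau$;
- an ordinary node $R(e)$, whose list is $C$ followed by all the cells $F(\cdot,\cdot,e)$;
- an ordinary node $B(j,b,e)$ with list $\big(F(j,b,e),\ P(ve,j,b)\big)$, where $ve$ is the child of $v$ obtained by appending $e$.

The port $P(v,i,b)$ lists the nodes $R(b)$ of the successive slots, with arcs of capacity $q(i,i)$. For $j>i$, the port $P(v,j,b)$ lists $B(j,b,0)$ and $B(j,b,1)$ of the first slot, then those of the second slot, and so on, with arcs of capacity $q(i+1,j)$.

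A **call** of $v$ with digits $a_i,\dots,a_{h-1}$ is the following sequence of batches:

1. For $j=i,\dots,h-1$ in turn, $q(i,j)$ tokens arrive at $P(v,j,1-a_j)$, and then $q(i,j)$ tokens arrive at $P(v,j,a_j)$.
2. Next, $q(i,h)$ tokens arrive at $P(v,h,0)$, and then $q(i,h)$ tokens arrive at $P(v,h,1)$.

**Lemma 3.** *Suppose that an initially empty selector receives only a sequence of calls of its root, with distinct addresses. Then the call with address $a=a_0\dots a_{h-1}$ delivers one token to each of the two ports of leaf $a$, and none to any other leaf.*

**Proof.** We show by induction on depth that the tokens reaching a tree node $v$ form a sequence of calls, one for each address with prefix $v$, whose digits are the rest of that address. At the leaves this is the assertion of the lemma.

Assume the claim for a node $v$ of depth $i<h$. The addresses are distinct, so $v$ receives at most $2^{h-i}$ calls. In each call, a port $P(v,j,b)$ receives $q(i,j)$ tokens. By (1), this is exactly the total capacity of its arcs into one slot. These arcs lead to ordinary nodes and are therefore saturated in order. Hence the $k$-th call uses only the $k$-th slot and finds it empty.

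The first batch passes through $R(1-a_i)$ and fills $C$. The second passes through $R(a_i)$ and finds $C$ full. By (1), it fills every cell $F(\cdot,\cdot,a_i)$, and its surplus is drained. The cells $F(\cdot,\cdot,1-a_i)$ are still empty.

Now consider the later batch at $P(v,j,b)$, where $j>i$. It is divided equally between $B(j,b,0)$ and $B(j,b,1)$. The half at $B(j,b,1-a_i)$ is absorbed by an empty cell of exactly its size. The other half finds its cell full and proceeds to $P(va_i,j,b)$.

Thus the child $va_i$ receives the later batches, halved and in their original order. They form a call with digits $a_{i+1},\dots,a_{h-1}$. The other child receives nothing. □

A **table program** has $K$ input bits, $K$ output bits and a table of $2^h$ one-bit positions. It is a sequence of statements, each of which is a constant, copy, not or and operation, or one of the four operations described below. The program is **valid** if, on every input:

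- each variable is assigned once and afterwards used at most twice;
- each input is read at most once, and each output is written once;
- each table position is stored at most once and loaded at most once, and it is loaded only after it has been stored.

A **bank** $X$ consists of cells $X(k,b)$ of size 1 leading to $\tau$, for $1\le k\le K$ and $b\in\{0,1\}$. It **holds** the string $x$ if $X(k,b)$ is full exactly when $x_k=b$.

We translate a program into a **module**, which has one source and one selector, reads a bank $X$ and writes another bank $Y$. The module has two further ordinary nodes $\rho_0,\rho_1$. For each address $a$, it has cells $L(a,0),L(a,1)$ of size 1 leading to $\tau$. The leaf port $P(a,h,b)$ has list $(L(a,b),\rho_b)$. In the following descriptions, an instruction involving $b$ is used for both $b=0$ and $b=1$.

**input** (bit $k$ into $z$). Use $\langle1;\ X(k,b);\ z^b\rangle$.

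**output** ($z$ as bit $k$). Use $\langle1;\ z^b;\ Y(k,b)\rangle$.

**store** ($z$ at a constant address $a$). Use $\langle1;\ z^b;\ L(a,b)\rangle$.

**load** ($z$ from the address whose digits are the variables $y_0,\dots,y_{h-1}$). Write $P(j,b)$ for the ports of the root. Create cells $W_0,W_1$ of size 1 leading to $\tau$, and append $W_b$ to the list of $\rho_b$. For $j=0,\dots,h-1$, use

$$\text{amplify}\big(y_j^1,q(0,j),P(j,0)\big),\quad \langle q(0,j);\ ;\ P(j,1)\rangle,\quad \text{amplify}\big(y_j^0,q(0,j),P(j,0)\big).$$

Then use $\langle q(0,h);\ ;\ P(h,b)\rangle$, and finally $\langle1;\ W_b;\ z^b\rangle$.

**Lemma 4.** *The module of a valid program with $\ell$ statements, together with its banks, is a token network with $D=2h+5$. The module has $O((\ell+2^h)h^3)$ arcs after subdivision. If $X$ holds $x$, and $Y$ and the module are empty, then after a run of the source, $Y$ holds the output of the program on $x$.*

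**Proof.** We argue by induction over the statements. By Section 4, only a load needs attention. Let $a$ be its address, and let $\beta$ be the bit stored there.

If $a_j=1$, the batch for $P(j,0)$ precedes the batch for $P(j,1)$. If $a_j=0$, it follows that batch. The root therefore receives a call with address $a$. The program is valid, so Lemma 3 applies, and one token reaches each port of leaf $a$.

The cell $L(a,1-\beta)$ is empty and absorbs its token. The cell $L(a,\beta)$ is full, so the other token reaches $\rho_\beta$. The cells $W_\beta$ of all earlier loads are full, because each was the only cell tested by some instruction. The token therefore fills the cell $W_\beta$ of the current load, while $W_{1-\beta}$ stays empty. The last two instructions set $z:=\beta$.

Every arc leads upward when levels are assigned as follows.

| Nodes | Level |
|---|---|
| source | $0$ |
| instructions | $1$ |
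| upper cells of flags | $2$ |
| ordinary nodes of flags | $3$ |
| ports of depth $i$ | $2i+2$ |
| nodes $R$ and $B$ of depth $i$ | $2i+3$ |
| $\rho_0,\rho_1$ | $2h+3$ |
| cells leading to $\tau$ | $2h+4$ |
| $\tau$ | $2h+5$ |

A statement contributes $O(h^2)$ arcs. Each depth $i<h$ has $2^h$ slots with $O(h)$ arcs each, and the leaves contribute $O(2^h)$ arcs. Subdivision multiplies the total by at most $D$. □

## 6. Simulation of Random Access Machines

We now remove the restriction that an address be read only once, and then arrange for modules to be reused. Fix a machine with $S=2^d$ words, and let $K=\tilde O(S)$ be the number of bits in a configuration.

**Lemma 5.** *There is a valid table program with $2^h=\tilde O(S)$ that maps each configuration to the configuration $S$ steps later. It consists of $O(S)$ blocks of statements, each of which can be generated from its number in $(\log S)^{O(1)}$ time.*

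**Proof.** Represent the memory by a complete binary tree with $S$ leaves. Each tree node is described by a **record**. The record of a leaf contains a memory word. The record of an inner node contains the numbers of the records of its two children.

We shall use fewer than $2S(d+2)$ records. Each therefore fits in $\lambda=O(\log S)$ bits, and we take $\lambda$ to be a power of two. Record $r$ occupies the table positions $r\lambda,\dots,r\lambda+\lambda-1$. A record whose number is held in variables is read by $\lambda$ loads. A record whose number is a constant is written by $\lambda$ stores.

The first $2S-1$ blocks store the initial tree as records $1,\dots,2S-1$. Inner record $r$ points to $2r$ and $2r+1$, and the leaves take their words from the input. The last of these blocks also reads the registers and sets a **root pointer** to 1.

Each later block performs one **access**. It loads the $d+1$ records on the path from the root to the required address, using one address digit to choose each pointer. It computes the new value of the word. It then stores new versions of these records under $d+1$ numbers reserved for this block. The new leaf contains the new word. Each new inner record points to the new version of its child on the path and retains its other pointer. Finally, the root pointer is set to the new root.

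After every access, the records reachable from the root pointer describe the current memory, and all of them have been stored but not yet loaded. Hence the table is used validly.

The first $S$ accesses execute the $S$ steps of the machine. Another $S$ accesses visit the addresses in order and output their words, and the last of them also outputs the registers. Only the registers and the root pointer pass directly from one block to the next. Each block consists of loads, stores and circuits of polylogarithmic size, with constants determined by its number. Chains of copy statements reduce the number of uses of each variable to two, at the cost of a constant factor. □

A module can be used again only after its flow has been removed, and removing that flow erases its output. We therefore arrange three modules in a ring and erase each one after its successor has run.

**Theorem 1.** *Fix a machine. For every configuration $x$ with $S$ words and every $T\ge1$, there is an arc-ordered network with $m=\tilde O(S+T)$ arcs and designated arcs $e_1,\dots,e_K$ such that:*

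*(a) the lexicographic flow on $e_k$ equals bit $k$ of the configuration reached from $x$ after $ST$ steps;*

*(b) all capacities are at most $m^4$, and every augmenting path used has length $O(T\log S)$;*

*(c) given random access to $x$, the number $m$, any designated arc and any entry of the arc array can be computed in $(\log(S+T))^{O(1)}$ time.*

**Proof.** Take three banks $X_0,X_1,X_2$ and three modules $H_0,H_1,H_2$ for the program of Lemma 5, with subscripts read modulo 3. Module $H_r$ has source $\sigma_r$, reads $X_r$ and writes $X_{r+1}$. A fourth module, the **loader**, has $K$ constant-size blocks that write the string $x$ into $X_0$. Let $H$ be the union of the modules and banks, with a common node $\tau$. Let $Q=4^hI$, where $I$ is an upper bound on the number of instructions in a module. No instruction has an amount greater than $4^h$, so $Q$ is large enough.

The first command runs the loader. For $r=0,\dots,T-1$, **round** $r$ consists of two commands. It runs $H_r$ and then undoes its **predecessor**, the module that was run just before it.

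We claim that the following holds before round $r$. The only flow in $H$ is the flow sent by the last run of the predecessor, and $X_r$ holds the configuration after $rS$ steps.

This is true for $r=0$. Assume it for $r$. The predecessor is attached to no bank other than $X_{r-1}$ and $X_r$, so $H_r$ and $X_{r+1}$ are empty. By Lemma 4, running $H_r$ places the configuration after $(r+1)S$ steps in $X_{r+1}$.

Now apply Lemma 2(b) to the predecessor. A directed path from its source can leave that module only for a bank cell or for $\tau$, and bank cells lead only to $\tau$. The undo command therefore changes no arc of $H_r$. Afterwards the predecessor's source has outflow zero. No arc enters a module from outside, so conservation and acyclicity imply that the predecessor is empty. The flow on the arc of a bank cell is determined by conservation. What remains is thus exactly the flow sent by the run of $H_r$, and the claim is proved.

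By Lemma 2, these $2T+1$ commands have depth $D=2h+5=O(\log S)$. Apply Lemma 1, and let $e_k$ be the arc of the cell $X_T(k,1)$. This gives (a), the bound on path lengths and the bound on the number of arcs.

For (c), name each node by its kind and by the indices in its definition. These are a module, block and position within the block; or a module, tree node, slot and the indices $j,b,e$; or a position in a bank or chain. A subdividing node is named by its arc and level. Order values are formed from the same indices. The list of a source or of a node $\rho_b$ is ordered by block and position, the list of a port is ordered by slot and then by $e$, and every other list in $H$ has $O(h)$ entries. Reversals and the arcs added in Section 3 are ordered by their positions in the array. Every name and order value is thus a tuple of a bounded number of integers, each at most $m$.

Divide the array into segments of equal polylogarithmic length, one for each block, slot, leaf, bank cell and chain node. A segment holds the arcs created for its owner, with their subdivisions and reversals. The drains of the ports of an inner tree node go with its first slot. The drains of a source and of its nodes $\rho_b$ go with the first block of the module. Unused entries are filled with isolated arcs.

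Each depth of a selector has exactly $2^h$ slots or leaves, so the owner of an entry is found by division. Its whole segment can then be generated in polylogarithmic time, by Lemma 5 and the definitions in Sections 3 to 5. Only the blocks of the loader consult $x$. This proves (c).

Finally, we may take $I$ to be the length $m$ of the array. Since $2^h\le m$ and $2T+1\le m$, the largest capacity $(2T+1)4^hI$ is at most $m^4$. □

## 7. Application to Completeness

We now match Theorem 1 with an upper bound. It costs nothing to treat also the algorithm that stops at a distance threshold, as in the first phase of Orlin and Ahuja's method for unit capacity networks.

Fix a rational $\alpha$ with $0<\alpha\le1$. An instance of **LEXFLOW**$(\alpha)$ is a network together with an arc $e$. The question is whether $e$ carries positive flow at the first moment when the lexicographic algorithm has no augmenting path of length at most $m^\alpha$. Thus LEXFLOW$(1)$ asks about the final lexicographic flow.

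Let $\mathcal C(\alpha)$ be the class of languages that a machine can decide, on inputs of length $N$, simultaneously in $\tilde O(N^{1+\alpha})$ time and $\tilde O(N)$ space.

**Lemma 6.** *LEXFLOW$(\alpha)$ can be solved in $O(m^{1+\alpha}\log m)$ time and $O(m)$ space.*

**Proof.** After sorting the lists and renaming the nodes, we need at most $m^\alpha$ layered networks. The procedure of Sleator and Tarjan (1983) finds a blocking flow in each in $O(m\log m)$ time and $O(m)$ space. It deletes an arc only when the arc is saturated or leads to a dead end. At each node it selects at most one remaining arc, arbitrarily, and keeps it until it is deleted. It augments along paths of selected arcs.

Let it always select the first remaining arc. Then every arc that precedes an arc of an augmenting path in its list has been deleted, and so lies on no shortest augmenting path. The path used is therefore the least lexicographic one. □

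**Theorem 2.** *LEXFLOW$(\alpha)$ is complete for $\mathcal C(\alpha)$ under many-one reductions computable in $\tilde O(N)$ time.*

**Proof.** Membership follows from Lemma 6. Take a machine for a language in $\mathcal C(\alpha)$. Choose $S=\tilde O(N)$, with $S\ge N$, to bound its memory. Choose $T=\tilde O(N^\alpha)$ so that $ST$ bounds its running time. Apply Theorem 1 to the initial configuration.

The augmenting paths have length $\tilde O(N^\alpha)$. By adding isolated arcs, we can make $m^\alpha$ exceed this length while keeping $m=\tilde O(N)$. Let $e$ be the designated arc of the bit that records acceptance. By Theorem 1(a), this arc carries flow exactly when the input is accepted. By Theorem 1(c), the instance can be written down in $\tilde O(N)$ time. □

In particular, for every $\beta\ge1$, LEXFLOW$(1)$ has an $\tilde O(m^\beta)$ algorithm if and only if every language in $\mathcal C(1)$ has an $\tilde O(N^\beta)$ algorithm.

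## 8. Application to Lower Bounds

Our first bound is unconditional. It applies to every deterministic algorithm, whether or not the algorithm uses augmenting paths. The input is held in a read-only array that does not count as working memory, and the word length is logarithmic in the input length.

**Theorem 3.** *For no $\varepsilon>0$ does a machine solve LEXFLOW$(\alpha)$ in $O(m^{1+\alpha-\varepsilon})$ time with $O(m^{1-\varepsilon})$ words of working memory.*

**Proof.** We use the diagonal argument of Hartmanis and Stearns (1965). On an input $z$ of length $N$, a machine $\Delta$ interprets $z$ as the description of a machine followed by padding. It simulates that machine on the read-only input $z$. It gives up after $N^{1+\alpha}$ of its own steps, or when the simulation requires more than $N$ words. It accepts exactly when the simulation finishes and rejects.

The language of $\Delta$ belongs to $\mathcal C(\alpha)$. No machine decides it in $o(N^{1+\alpha})$ time with $o(N)$ working memory. Indeed, a fixed machine is simulated with constant overhead, so $\Delta$ would contradict it on a sufficiently padded copy of its description.

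Now suppose that the algorithm in the statement exists. We may assume $\varepsilon<1$. Run it on the instance that Theorem 2 associates with $\Delta$ and $z$, without storing that instance. Whenever the algorithm reads an entry, compute the entry from $z$ by Theorem 1(c). This decides the language of $\Delta$ in $\tilde O(N^{1+\alpha-\varepsilon})$ time with $\tilde O(N^{1-\varepsilon})$ working memory, a contradiction. □

Our second bound places no restriction on memory. It rests on the observation that a fast algorithm for the lexicographic flow is itself a machine, and can therefore be used to accelerate itself. This step depends on Theorem 1 applying to random access machines.

**Theorem 4.** *Suppose that a machine computes the lexicographic flow on all arcs in $O(m^{1+\eta})$ time, where $0<\eta<1$. Then, for every $\varepsilon>0$, any deterministic computation of at most $2^\nu$ steps on $\nu^{O(1)}$ bits of memory can be simulated in $O(2^{(\eta+\varepsilon)\nu})$ time.*

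**Proof.** By increasing $\eta$ slightly, we may assume that it is rational. Choose a constant $k$ with $(1+\eta)^{-k}<\varepsilon$, and put $\delta=\eta(1+\eta)^{-k}$. Throughout the proof we suppress factors polynomial in $\nu$. Regard the given computation as a machine $M_0$ with $S_0=2^{\delta\nu}$ words and running time $t_0=2^\nu$.

Given a machine $M_i$ with $S_i$ words and running time $t_i$, define $M_{i+1}$ as follows. It stores a configuration of $M_i$. It builds the network of Theorem 1 with $S=T=S_i$, computes the lexicographic flow, and reads off the configuration $S_i^2$ steps later. It repeats this until $M_i$ has halted.

One repetition takes time $S_i^{1+\eta}$ and so touches at most that many words. If these words are kept in a balanced search tree, then $S_{i+1}=S_i^{1+\eta}$ words suffice for $M_{i+1}$. Moreover,

$$t_{i+1}\le\left(\frac{t_i}{S_i^2}+1\right)S_i^{1+\eta}=t_iS_i^{\eta-1}+S_{i+1}.$$

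We have $S_k=2^{\eta\nu}$ and $\prod_{i<k}S_i=2^{(1-(1+\eta)^{-k})\nu}$. Consequently,

$$t_k\le t_0\Big(\prod_{i<k}S_i\Big)^{\eta-1}+kS_k=2^{(\eta+(1-\eta)(1+\eta)^{-k})\nu}+k2^{\eta\nu}.$$

By the choice of $k$, this is $O(2^{(\eta+\varepsilon)\nu})$ even after the suppressed factors are restored. □

A halting computation on $O(N)$ bits of memory takes $2^{O(N)}$ steps. Hence a deterministic $m^{1+o(1)}$ algorithm for the lexicographic flow would decide every language in $\mathrm{SPACE}(N)$ in $O(2^{\varepsilon N})$ time, for every $\varepsilon>0$. Unless linear space has such simulations, finding the lexicographic flow is polynomially harder than finding a maximum flow.

## 9. Summary and Conclusions

The sequence of augmentations shared by the Edmonds–Karp algorithm, Dinic's algorithm, DD1 and DD2 can serve as a general-purpose computer. One blocking flow performs a number of machine steps nearly proportional to the size of the network, and the next blocking flow clears space for reuse. A polynomially faster way of obtaining the final flow, as a function of $m$, would therefore accelerate every computation that uses quadratic time and linear space. With $O(m^{1-\varepsilon})$ working memory, no such deterministic method exists.

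Three questions remain open. Our bounds are in terms of $m$ and do not decide whether the $O(nm\log n)$ bound can be improved polynomially on dense networks. Our construction relies on the arc order, and it would be interesting to know how much of its power survives when ties are broken arbitrarily. Finally, we use large capacities. With unit capacities the lexicographic flow can be found in $O(m^{3/2})$ time (Even and Tarjan 1975), and we do not know whether it can be found in almost linear time.
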